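# The price of decomposing a binarized neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of a sign neuron with $n$ binary inputs is known in closed form. We ask how much of it can be recovered by rewriting the neuron as a network of neurons with at most $k$ inputs, and replacing each of these by its own convex hull. For networks of unrestricted size, we show that the best such relaxation overestimates the concave envelope (in $0/1$ coordinates) by a factor $\Theta(n^{\log_2(k/(k-1))})$, with leading constant tending to $1$ as $k$ grows. Up to that constant, no Boolean function is worse. For fixed $k$, networks of polynomial size come arbitrarily close to this exponent. For $n\ge3$, the factor $1$ requires $k\ge n$. We also bound the radius that single-neuron hulls can certify around two differently classified inputs in any network of fan-in $k$. The exponent of this bound is optimal for $k=2,3$ and nearly optimal for large $k$.

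## 1. Introduction

Binarized neural networks (BNNs) [7] use weights and activations in $\{-1,1\}$, so each neuron is a majority vote over its inputs or their negations. Their robustness can be certified by linear optimization once each neuron is replaced by a convex set containing its graph. Han and Gómez [6] found the best such set, in analogy with the work of Anderson et al. [1] on ReLU units. Their description has since been extended to neurons with biases [10] and to pairs of neurons [13].

The hull in [6] treats all $n$ inputs of a neuron at once, and it has exponentially many facets. Global optimization usually proceeds differently: it breaks a function into operations with few arguments and convexifies each of them [16]. For a product of $0/1$ variables, this loses nothing [20]. Small operations are also common in work on BNNs. Satisfiability-based verifiers break neurons into counting circuits [17], sparse networks are trained to ease verification [9], and logic gate networks have two inputs per neuron by design [18].

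It is therefore natural to ask whether the hull of a wide neuron can be assembled from the hulls of narrow ones. A majority can be written as a circuit in infinitely many ways, and redundant gates can strengthen the relaxation, so the question is not settled by inspecting familiar circuits. In this paper we show that the answer is negative, and we determine how much the best decomposition loses.

## 2. Preliminaries

This section defines the relaxations under study and reviews the closest results.

**2.1. Notation.** Let $[n]=\{1,\dots,n\}$ and $x(I)=\sum_{i\in I}x_i$. The indicator vector of $I$ is $\mathbf 1_I$, and $\mathbf 1=\mathbf 1_{[n]}$. Powers of vectors are taken entrywise. We replace each variable $y\in\{-1,1\}$ by $x=(1+y)/2$. The concave and convex envelopes of $f:\{0,1\}^n\to\{0,1\}$ over $[0,1]^n$ are denoted by $\bar f$ and $\underline f$.

**2.2. Networks: Terminology and hull relaxations.** Let $r=\lceil n/2\rceil$. In our coordinates, the sign neuron is the function $f_n$ with $f_n(x)=1$ iff $x([n])\ge r$. By [6, Corollaries 1 and 2],

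$$\bar f_n(x)=\min\Big\{1,\ \min_{J\subseteq[n],\,|J|<r}\frac{x([n]\setminus J)}{r-|J|}\Big\}.\tag{1}$$

A *$k$-network* $N$, with $k\ge2$, is an acyclic digraph with $n$ input nodes and an output node $o$. Every node $v$ other than an input is a *neuron*. It applies an arbitrary Boolean function $g_v$ to its set $\mathrm{in}(v)$ of at most $k$ predecessors. The *hull relaxation* of $N$ has one variable $u_v\in[0,1]$ per node:

$$P(N)=\big\{u:\ (u_{\mathrm{in}(v)},u_v)\in\operatorname{conv}(\operatorname{graph}g_v)\text{ for every neuron }v\big\}.$$

We write $x$ for the input coordinates of $u$. Let $U_N(x)$ be the largest value of $u_o$ over the points of $P(N)$ with input $x$. If $N$ computes $f$, then $U_N$ is concave and $U_N\ge\bar f$.

The *loss* of $N$ is the least $\lambda\ge1$ such that $U_N\le\lambda\bar f$ on $[0,1]^n$, or $\infty$ if there is none. We denote by $\Lambda_k(f)$ the infimum of the loss over all $k$-networks computing $f$. Convex envelopes are handled by passing to $1-f$.

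Our lower bounds allow arbitrary neurons. Our constructions are *threshold networks*, whose neurons are constants, negations, or tests of whether at least $s$ inputs equal $1$. These are sign neurons with weights $\pm1$ and an integer bias. The hull of such a test satisfies

$$u_v\le u(\mathrm{in}(v))/s,\tag{2}$$

and the hull of a conjunction satisfies $u_v\le u_j$ for all $j\in\mathrm{in}(v)$. Long conjunctions and disjunctions are computed by binary trees, which preserves both inequalities. Constants, negations and copies are relaxed exactly.

**2.3. Factorable relaxations and circuits.** Luedtke et al. [14] and Boland et al. [3] compare McCormick relaxations of multilinear and bilinear functions with the convex hull. Their results concern prescribed types of decomposition, whereas $\Lambda_k$ optimizes over all of them. Fiorini et al. [5] also derive relaxations from Boolean formulas, but they convexify each disjunction in the space of all the inputs. Computing majority with gates of small fan-in is studied in [11, 12], where the cost is depth or number of gates rather than the strength of a relaxation.

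**2.4. Limits of verification via convex optimization.** Salman et al. [21] observed that even ideal relaxations of single activations leave a large gap. The result closest to ours is due to Baader et al. [2]: no ReLU network for the maximum of two numbers is bounded exactly on all boxes by the triangle relaxation. Mao et al. [15] show that multi-neuron relaxations escape this obstruction after the network is rewritten. The theorem of [2] rules out exactness for one activation function. We allow every Boolean neuron of a given fan-in and determine the size of the loss.

**2.5. Contributions.** Let

$$\alpha_k=\log_2\frac{k}{k-1},$$

so that $\alpha_2=1$ and $\alpha_3\approx0.585$. In §3 we prove that $\Lambda_k(f_n)=\Theta(n^{\alpha_k})$ (Theorem 1). We then approach this exponent with networks of polynomial size for fixed $k$ (Theorem 2), and show that the loss stays bounded away from $1$ whenever $k<n$ (Theorem 3). In §4 we bound the radius that $P(N)$ can certify around two differently classified inputs, whatever function $N$ computes (Theorem 4).

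All lower bounds concern $P(N)$ as defined above, which is the relaxation used in [6]. They do not cover branching, variable fixing, or cuts that link several neurons.

## 3. Decompositions of the sign neuron

Our main result is the following.

**Theorem 1.** *There are constants $c_k\ge1/5$ and $C_k$, both tending to $1$ as $k\to\infty$, such that for all $k\ge2$ and $n\ge1$,*

$$c_k\,n^{\alpha_k}\ \le\ \Lambda_k(f_n)\ \le\ \max_{f:\{0,1\}^n\to\{0,1\}}\Lambda_k(f)\ \le\ C_k\,n^{\alpha_k}.$$

*The upper bound is achieved by threshold networks, with no restriction on their size.*

Since $n^{\alpha_k}=(k/(k-1))^{\log_2n}$, the loss is bounded precisely when $k=\Omega(\log n)$. If $k/\log_2n\to\kappa\in(0,\infty)$, then $\Lambda_k(f_n)\to e^{1/\kappa}$.

We prove Theorem 1 in §3.1–§3.3, writing $\alpha=\alpha_k$ throughout.

**3.1. The relaxation near a binary point.** Fix $\xi\in\{0,1\}^n$, and let $\xi_v$ be the value of node $v$ on input $\xi$. A set $S\subseteq\mathrm{in}(v)$ *flips* $v$ if complementing the values $\xi_j$, $j\in S$, changes the value of $g_v$. A *cover* of $v$ is a vector $a\in\mathbb R_+^{\mathrm{in}(v)}$ with $a(S)\ge1$ for every $S$ that flips $v$.

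Define $D_i=\{e_i\}$ for the inputs, and for each neuron let

$$D_v=\Big\{\sum_{j\in\mathrm{in}(v)}a_jA^j:\ a\text{ a cover of }v,\ A^j\in D_j\Big\}\subseteq\mathbb R^n_+.$$

These sets are nonempty. They are convex by induction, because the covers form a convex set and $sD+tD=(s+t)D$ for convex $D$ and $s,t\ge0$.

For $p\in\mathbb R^n_+$, let $\varphi_v(p)=\inf_{A\in D_v}A^\top p$. The function $\varphi_v$ is positively homogeneous, and

$$\varphi_i(p)=p_i,\qquad \varphi_v(p)=\min_{a\text{ cover of }v}\ \sum_ja_j\varphi_j(p).\tag{3}$$

This recursion is monotone even if the neurons are not. It is a fractional analogue of the hazard derivative of Ikenmeyer et al. [8].

**Proposition 1.** *For every $p\in\mathbb R_+^n$, the point $u$ of the unit cube with $|u_v-\xi_v|=\min\{1/2,\varphi_v(p)\}$ for all nodes $v$ belongs to $P(N)$.*

*Proof.* Let $q_v=\min\{1/2,\varphi_v(p)\}$ and fix a neuron $v$. We need a random set $S\subseteq\mathrm{in}(v)$ with $\Pr[j\in S]=q_j$ for all $j$ and $\Pr[S\text{ flips }v]=q_v$. We give two distributions with the right marginals, one flipping $v$ with probability at least $q_v$ and the other with probability at most $q_v$. A mixture of the two completes the proof.

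By duality in (3), there are weights $\pi_S\ge0$ on the flipping sets, of total $\varphi_v(p)$, with $\sum_{S\ni j}\pi_S\le\varphi_j(p)$. Scale them down to total $q_v$. Then

$$m_j:=\sum_{S\ni j}\pi_S\le\min\{q_v,\varphi_j(p)\}\le q_j.$$

Choose $S$ with probability $\pi_S$. With the remaining probability $1-q_v\ge1/2$, include each $j$ independently with probability $(q_j-m_j)/(1-q_v)\in[0,1]$. This is the first distribution.

For the second, take $S=\{j:\omega<q_j\}$ with $\omega$ uniform on $[0,1]$. This set is nonempty with probability at most $1/2$. Moreover, if $a$ is optimal in (3), then $\Pr[S\text{ flips }v]\le\mathbb E\,a(S)\le\varphi_v(p)$. ∎

**3.2. The lower bound.** Call a pair $a,b\in\mathbb R_+^m$ *overloaded* if

$$a(S)\ge1\quad\text{or}\quad b([m]\setminus S)\ge1\qquad\forall S\subseteq[m].$$

In scheduling terms, $m$ jobs with processing times $a$ and $b$ on two machines cannot all finish before time $1$. The exponent $\alpha_k$ comes from the next inequality.

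**Lemma 1.** *If $a,b\in\mathbb R^m_+$ are overloaded and $m\le k$, then $\sum_ja_jb_j^{\alpha_k}\ge1$.*

Equality holds for $m=k$, $a=\mathbf 1/(k-1)$ and $b=\mathbf 1/2$.

*Proof.* Padding with zeros, assume $m=k$. We prove the following claim: *for every $b\in\mathbb R^k_+$ there is a random set $T\subseteq[k]$ such that $b(T)\le1$ always and $\Pr[j\notin T]\le b_j^\alpha$ for all $j$.*

To deduce the lemma, apply the claim to $(1+\eta)b$ with $\eta>0$. Then $b(T)<1$, so $a([k]\setminus T)\ge1$. Take expectations and let $\eta\to0$.

We prove the claim by induction on $k$. Let $k=2$, so that $\alpha=1$. If $b_1+b_2\le1$, take $T=\{1,2\}$. If some $b_j>1$, take $T=\{j:b_j\le1\}$. Otherwise omit exactly one index, namely $j$ with probability $b_j/(b_1+b_2)$.

Now let $k\ge3$ and $\alpha'=\alpha_{k-1}>\alpha$. We may assume that $z:=b_1=\max_jb_j>0$. If $z\ge1$, omit index $1$ and apply induction to the others. This suffices because $\min\{1,b_j^{\alpha'}\}\le b_j^\alpha$.

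Suppose $z<1$. With probability $z^\alpha$, omit index $1$ and apply induction to $(b_j)_{j>1}$. Otherwise include index $1$ and apply induction to $(b_j/(1-z))_{j>1}$. An index $j>1$ with $b_j=t$ is omitted with probability at most

$$Q(t)=z^\alpha t^{\alpha'}+(1-z^\alpha)\min\big\{1,(t/(1-z))^{\alpha'}\big\}.$$

We must show that $Q(t)\le t^\alpha$ for $0\le t\le z$. On $[0,1-z]$, the function $Q$ is a constant multiple of $t^{\alpha'}$, so it suffices to consider $\min\{z,1-z\}\le t\le z$.

For $0<\gamma<\gamma'$, the ratio $(1-t^\gamma)/(1-t^{\gamma'})$ decreases in $t>0$, since it is the slope of the secant of the concave function $s^{\gamma/\gamma'}$ between $s=t^{\gamma'}$ and $s=1$. Hence

$$H(t)=\frac{1-t^\alpha}{1-t^{\alpha'}}\qquad\text{and}\qquad\frac{1-H(t)}{t^\alpha}=\frac{1-t^{\alpha'-\alpha}}{1-t^{\alpha'}}$$

are both decreasing. Direct computation gives $H(2)=\frac{k-2}{k-1}=2^{-\alpha'}$ and $H(1/2)=\frac{k-1}k=2^{-\alpha}$.

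If $z\le1/2$, only $t=z$ has to be checked. Dividing by $z^{\alpha+\alpha'}$ shows that $Q(z)\le z^\alpha$ is equivalent to $H(1/z)\le(1-z)^{\alpha'}$. This holds because $H(1/z)\le H(2)=2^{-\alpha'}$.

If $z>1/2$ and $1-z\le t\le z$, then $Q(t)\le t^\alpha$ is equivalent to $H(t)\le z^\alpha$. For $t\ge1/2$ we have $H(t)\le2^{-\alpha}\le z^\alpha$. For $t\le1/2$ we have

$$1-H(t)\ge(2t)^\alpha\big(1-H(1/2)\big)\ge2t/k.$$

Concavity of $(1-t)^\alpha$ on $[0,1/2]$ then gives $z^\alpha\ge(1-t)^\alpha\ge1-2t/k\ge H(t)$. ∎

A set $T\subseteq[n]$ is a *certificate* of node $v$ if $v$ takes the value $\xi_v$ on every binary input that agrees with $\xi$ on $T$.

**Proposition 2.** *Let $c\in\mathbb R_+^n$, and let $\zeta_v$ be the minimum of $c(T)$ over the certificates $T$ of $v$. In a $k$-network, $\varphi_v(c^\alpha)\ge\zeta_v^\alpha$ for every node $v$.*

*Proof.* For an input, $\{i\}$ is a certificate. Let $v$ be a neuron with $\zeta_v>0$, and let $a$ be a cover of $v$. If $a(S)<1$, no subset of $S$ flips $v$. A union of certificates of the nodes in $\mathrm{in}(v)\setminus S$ is then a certificate of $v$, so $\zeta(\mathrm{in}(v)\setminus S)\ge\zeta_v$.

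Thus $a$ and $(\zeta_j/\zeta_v)_j$ are overloaded, and Lemma 1 gives $\sum_ja_j\zeta_j^\alpha\ge\zeta_v^\alpha$. The result follows from (3) by induction. ∎

*Proof of the lower bound in Theorem 1.* Let $N$ compute $f_n$, and take $\xi=0$. Let $d=\lceil\alpha r\rceil\le r$, and choose $I\subseteq[n]$ with $|I|=r+d-1$. Every certificate $T$ of the output satisfies $|I\setminus T|<r$, that is, $|T\cap I|\ge d$. Proposition 2 gives $\varphi_o(\mathbf 1_I)\ge d^\alpha$.

By Proposition 1, $U_N(\tau\mathbf 1_I)\ge\tau d^\alpha$ for small $\tau>0$. By (1), $\bar f_n(\tau\mathbf 1_I)\le\tau|I|/r\le\tau(1+\alpha)$. The loss is therefore at least $c_kn^\alpha$ with

$$c_k=\frac{(\alpha/2)^\alpha}{1+\alpha}.$$

Finally, $c_k\ge e^{-2/e}/2>1/5$, and $c_k\to1$ as $\alpha\to0$. ∎

The error is also large in absolute terms, as the next example shows.

**Example 1.** Let $n\ge2$ and $x=\frac12(n/2)^{-\alpha}\mathbf 1$. Every certificate of $f_n$ at $0$ has at least $n/2$ elements. By Propositions 1 and 2, $U_N(x)\ge1/2$ for every $k$-network computing $f_n$. In contrast, $\bar f_n(x)\le(n/2)^{-\alpha}$, which tends to $0$ for fixed $k$.

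**3.3. The upper bound.** The equality case of Lemma 1 points to the neuron "at least $k-1$ of $k$". It roughly squares the probability of an error, and by (2) it costs only a factor $k/(k-1)$. We use it in a random formula, following the amplification method of Valiant [22]; see [4] for amplification with threshold gates.

*Proof of the upper bound in Theorem 1.* Choose $\delta>0$ and $s\in[k]$ such that

$$\Pr[\operatorname{Bin}(k,1-e^{-\delta})<s]\le k^{-2}.\tag{4}$$

The choice $s=1$, $\delta=2\ln k/k$ always works. For large $k$ we instead take $\delta=k^{-1/3}$ and $s=\lceil\mu-2\sqrt{\mu\ln k}\rceil$, where $\mu=k(1-e^{-\delta})$. Then (4) follows from the Chernoff bound, and $k\delta/s\to1$.

A *clause* is a disjunction of a subset of $\{1,x_1,1-x_1,\dots,x_n,1-x_n\}$. A *tree of level $0$* tests whether at least $s$ of $k$ clauses are true. A *tree of level $j+1$* tests whether at least $k-1$ of $k$ trees of level $j$ are true.

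Let $h=\lceil\log_2n\rceil$. Given $f$, call a tree of level $h$ *valid* if it is true on all of $f^{-1}(1)$. Let $N$ be the conjunction of a disjunctive normal form of $f$ and the finitely many valid trees. This is a threshold $k$-network computing $f$.

Fix $\hat x\in[0,1]^n$. Define the *cost* of a clause as the sum of its terms at $\hat x$. Define the cost of a tree as the sum of the costs of its $k$ children, divided by its threshold. By (2), $U_N(\hat x)$ is at most the cost of any valid tree. It remains to find a cheap one.

Take an affine function $\ell\ge f$ with $\ell(\hat x)=\bar f(\hat x)$. Since $\ell$ is nonnegative on the cube, we can write $\ell=\sum_{i=0}^na_iL_i$ with $a\ge0$, $L_0=1$ and $L_i\in\{x_i,1-x_i\}$. Draw all clauses independently, each containing $L_i$ independently with probability $1-e^{-\delta a_i}\le\delta a_i$. The expected cost of the resulting tree of level $h$ is at most

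$$\frac{k\delta}{s}\Big(\frac k{k-1}\Big)^h\ell(\hat x)\le\frac{k\delta}s(2n)^\alpha\bar f(\hat x).$$

Now fix $x\in f^{-1}(1)$, and let $\epsilon_j$ be the probability that a tree of level $j$ is false at $x$. A clause is false with probability $e^{-\delta\ell(x)}\le e^{-\delta}$, so $\epsilon_0\le k^{-2}$ by (4). A false tree of level $j+1$ has two false children, so $\epsilon_{j+1}\le k^2\epsilon_j^2/2$. Hence

$$k^2\epsilon_h/2\le2^{-2^h}\le2^{-n}.$$

By a union bound, the tree is valid with probability at least $1-2/k^2$. Some valid tree therefore has cost at most $C_kn^\alpha\bar f(\hat x)$, where

$$C_k=\frac{k\delta}s\cdot\frac{2^\alpha}{1-2/k^2}\longrightarrow1.\qquad∎$$

**3.4. Networks of polynomial size.** The network just constructed is very large. For the sign neuron, it is enough to use it on a constant number of inputs, inside a recursion.

**Theorem 2.** *Fix $k\ge2$ and $\eta>0$. There are threshold $k$-networks computing $f_n$ with $n^{O(1)}$ neurons and loss $O(n^{\alpha_k+\eta})$. The implied constants depend on $k$ and $\eta$.*

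*Proof.* Let $m\ge2$ be a power of two, $L=\log_2(2m)$ and $M=m(L+1)$. Take $m$ large enough that

$$K:=4(L+1)C_kM^\alpha\le m^{\alpha+\eta}.$$

For $y\in[0,1]^M$, let $\ell(y)=4\sum_{b=1}^m\sum_{l=0}^L2^{-l}y_{bl}$. Theorem 1 provides a fixed threshold $k$-network $G$ that tests whether $\ell(y)\ge1$ and satisfies $U_G\le C_kM^\alpha\ell$.

Pad the input with constant zeros to length $m^h<mn$, and split it recursively into $m$ equal blocks. For each block $B$ of size $m^i$ and each integer $t\ge1$, we construct a node $v(B,t)$ that tests whether $x(B)\ge t$ and satisfies, on $P(N)$,

$$u_{v(B,t)}\le K^i\,\frac{x(B\setminus J)}{t-|J|}\qquad\forall J\subseteq B,\ |J|<t.\tag{5}$$

For $t>|B|$ use the constant $0$. For $|B|=t=1$ use the input itself.

Otherwise, let $B_1,\dots,B_m$ be the sub-blocks of $B$. For every $j\in\{0,\dots,|B|/m\}^m$ with $d:=t-\sum_bj_b\ge1$, add a copy $G_j$ of $G$ with inputs

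$$y_{bl}=v\big(B_b,\ j_b+\lceil2^{-l}d\rceil\big).$$

We claim that $G_j$ is true at every binary $x$ with $x(B)\ge t$. The numbers $\Delta_b=x(B_b)-j_b$ sum to at least $d$. If some $\Delta_b\ge d$, then $y_{b0}=1$ and we are done. Otherwise, each $b$ with $\Delta_b\ge d/(2m)$ has an index $l\le L$ with $2^{-l}d\le\Delta_b<2^{1-l}d$, and so contributes at least $2\Delta_b/d$ to $\ell(y)$. These $\Delta_b$ sum to at least $d/2$, which proves the claim.

Let $v(B,t)$ be the conjunction of all the $G_j$ with a polynomial-size AND/OR circuit testing $x(B)\ge t$, for example one taken from a sorting network. By the claim, this node computes the right function. Given $J$, take $j_b=|J\cap B_b|$, so that $d=t-|J|$. Applying (5) to the sub-blocks gives

$$u_{v(B,t)}\le C_kM^\alpha\cdot4\sum_{b,l}2^{-l}K^{i-1}\frac{x(B_b\setminus J)}{2^{-l}d}=K^i\,\frac{x(B\setminus J)}d,$$

which is (5).

The output is the node for the whole input and $t=r$. By (1) and (5), the loss is at most $K^h\le(mn)^{\alpha+\eta}$. There are at most $(h+1)m^h$ pairs $(B,t)$ with $t\le|B|$, and each uses at most $(n+1)^m$ copies of $G$, so the size is polynomial. ∎

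**3.5. On exact decompositions.** Theorem 1 leaves open whether some large $k<n$ recovers the envelope, either exactly or in the limit of ever larger networks. It does not.

**Theorem 3.** *If $n\ge3$, then $\Lambda_k(f_n)=1$ if and only if $k\ge n$.*

*Proof.* If $k\ge n$, use a single neuron. For the converse, let $X=\{x\in\{0,1\}^n:x([n])=r\}$, whose barycenter is $p=(r/n)\mathbf 1$. Note that $2\le r\le n-1$. For $\chi:X\to\{0,1\}$, let

$$\kappa(\chi)=\min\{A^\top p:\ A\ge0,\ A^\top x\ge\chi(x)\ \forall x\in X\}.$$

Given $m<n$ such functions $\chi_1,\dots,\chi_m$, none identically $1$, consider the linear program

$$\min\Big\{\sum_ja_j\kappa(\chi_j):\ a\ge0,\ \sum_ja_j\chi_j\ge1\text{ on }X\Big\}.\tag{6}$$

We first show that its value exceeds $1$. Suppose that a feasible $a$ has value at most $1$. Let $A^j$ attain $\kappa(\chi_j)$, and put $A=\sum_ja_jA^j$. Then $A^\top x\ge\sum_ja_j\chi_j(x)\ge1$ on $X$, while the average $A^\top p$ is at most $1$. Equality therefore holds throughout. It follows that $A=\mathbf 1/r$, and that $(A^j)^\top x=\chi_j(x)$ on $X$ whenever $a_j>0$.

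For such an index $j$, take $x^0$ with $\chi_j(x^0)=0$. The vector $A^j$ vanishes on the support of $x^0$. Exchanging one element of that support shows that every entry of $A^j$ is $0$ or $1$. Exchanging two shows that at most one entry is $1$. Thus $A$ has at most $m<n$ nonzero entries, a contradiction.

There are finitely many programs (6), so their values are all at least some $\gamma>1$ depending only on $n$.

Now let $N$ be a $k$-network for $f_n$ with $k<n$, and take $\xi=0$. For $x\in X$, let $\chi_v(x)=1$ iff the value of $v$ on input $x$ differs from $\xi_v$. Every cover $a$ of $v$ satisfies $\sum_ja_j\chi_j\ge\chi_v$. By induction, $A^\top x\ge\chi_v(x)$ for all $A\in D_v$, and hence $\varphi_v(p)\ge\kappa(\chi_v)$.

We show by induction that $\varphi_v(p)\ge\gamma$ whenever $\chi_v\equiv1$. Such a node is not an input. Let $a$ be a cover of $v$, and let $F=\{j\in\mathrm{in}(v):\chi_j\equiv1\}$. The nodes of $F$ contribute at least $\gamma a(F)$ to (3). If $a(F)<1$, the remaining entries of $a$, divided by $1-a(F)$, are feasible in a program (6). They therefore contribute at least $\gamma(1-a(F))$, which completes the induction.

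In particular $\varphi_o(p)\ge\gamma$. For small $\tau>0$, Proposition 1 gives $U_N(\tau p)\ge\gamma\tau$, whereas $\bar f_n(\tau p)\le\tau$. Thus $\Lambda_k(f_n)\ge\gamma$. ∎

## 4. Implications for verification

We now let $N$ compute an arbitrary nonconstant function $f$. The *certified radius* at $\xi\in\{0,1\}^n$ is

$$R_N(\xi)=\min\big\{2\|x-\xi\|_1:\ u\in P(N),\ |u_o-f(\xi)|\ge1/2\big\}.$$

In $\pm1$ coordinates, this is the least $\ell_1$ budget at which the relaxation no longer determines the sign of the output. It is positive. It is also at most the Hamming distance from $\xi$ to any differently classified input, as one sees by averaging the two evaluations of the network.

A single wide sign neuron has radius at least $n/2$ at both $0$ and $\mathbf 1$. No network of fixed fan-in comes within a constant factor of this.

**Theorem 4.** *Let $N$ be a $k$-network of any size computing $f$, and let $f(\xi)\ne f(\xi')$.*

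1. *We have $R_N(\xi)\,R_N(\xi')^{\alpha_k}\le n$.*
2. *If $k\ge5$, then $R_N(\xi)\,R_N(\xi')\le n^{2\beta_k}$, where $\beta_k=\log_k(k/2+2)$.*

*Conversely, if $n$ is an even power of $k$, some threshold $k$-network classifies $0$ and $\mathbf 1$ differently and has radius at least $n^{\gamma_k}$ at both, where $\gamma_k=\frac12\log_k\big(\lfloor\frac{k+1}2\rfloor\lceil\frac{k+1}2\rceil\big)$.*

For such $n$, the largest radius certifiable in both classes is therefore exactly $\sqrt n$ for $k=2$ and exactly $n^{\log_32}$ for $k=3$. For $k\ge4$ our exponents do not coincide, but $\beta_k$ and $\gamma_k$ both equal $1-(1+O(1/k))/\log_2k$.

The proof uses a symmetric counterpart of Lemma 1, which is proved in the Appendix.

**Lemma 2.** *Let $k\ge5$ and $\theta=1/(2\beta_k)\in(1/2,1]$. If $a,b\in\mathbb R_+^m$ are overloaded and $m\le k$, then $\sum_j(a_jb_j)^\theta\ge1$.*

*Proof of Theorem 4.* Unprimed objects refer to $\xi$ and primed objects to $\xi'$. If $\varphi_o(p)>0$, apply Proposition 1 to $p/(2\varphi_o(p))$. This yields

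$$R_N(\xi)\,\varphi_o(p)\le\|p\|_1\qquad\forall p\ge0.\tag{7}$$

(1) Let $T$ be a certificate of the output at $\xi$. Changing $\xi'$ to agree with $\xi$ on $T$ changes its class, so $|T|\ge R_N(\xi')$. Proposition 2 gives $\varphi_o(\mathbf 1)\ge R_N(\xi')^\alpha$, and (7) gives the result.

(2) We claim that if $\xi_v\ne\xi'_v$, then

$$\sum_{i=1}^n(A_iB_i)^\theta\ge1\qquad\forall A\in D_v,\ B\in D'_v.\tag{8}$$

This is clear for inputs. For a neuron, write $A=\sum_ja_jA^j$ and $B=\sum_jb_jB^j$, and let $F=\{j\in\mathrm{in}(v):\xi_j\ne\xi_j'\}$.

For $S\subseteq F$, complementing $S$ at $\xi$ and complementing $F\setminus S$ at $\xi'$ produce the same argument of $g_v$. Since $\xi_v\ne\xi'_v$, one of these two operations flips $v$. Hence the restrictions of $a$ and $b$ to $F$ are overloaded.

By the Cauchy–Schwarz inequality and $2\theta\ge1$,

$$(A_iB_i)^\theta\ge\Big(\sum_{j\in F}\sqrt{a_jb_jA_i^jB_i^j}\Big)^{2\theta}\ge\sum_{j\in F}(a_jb_j)^\theta(A_i^jB_i^j)^\theta.$$

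Summing over $i$, and using induction and Lemma 2, proves (8).

Since $D_o$ is convex, the minimax theorem and (7) give

$$\inf_{A\in D_o}\|A\|_\infty=\max_{p\ge0,\ \|p\|_1=1}\varphi_o(p)\le1/R_N(\xi).$$

The same holds at $\xi'$. Thus (8) implies $n\,(R_N(\xi)R_N(\xi'))^{-\theta}\ge1$, as required.

For the converse, take a complete $k$-ary tree of even depth $h$ whose levels alternate between the thresholds $s=\lfloor(k+1)/2\rfloor$ and $s'=k+1-s$. A neuron with threshold $s$ satisfies (2) as well as $1-u_v\le\sum_j(1-u_j)/s'$, and symmetrically for threshold $s'$. Therefore

$$u_o\le\frac{\|x\|_1}{(ss')^{h/2}},\qquad1-u_o\le\frac{\|\mathbf 1-x\|_1}{(ss')^{h/2}}.$$

Both radii are thus at least $(ss')^{h/2}=n^{\gamma_k}$. ∎

By Theorem 1, logarithmic fan-in suffices to approximate either envelope of the sign neuron within a constant factor. A single network that approximates both needs fan-in $n^{\Omega(1)}$.

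**Corollary 1.** *Let $k\ge5$. If a $k$-network computes $f_n$ and satisfies $u_o\le\lambda\bar f_n(x)$ and $1-u_o\le\lambda(1-\underline f_n(x))$ on $P(N)$, then $\lambda\ge n^{1-\beta_k}/2$.*

*Proof.* We have $\bar f_n(x)\le2\|x\|_1/n$ and $1-\underline f_n(x)\le2\|\mathbf 1-x\|_1/n$, since the right-hand sides are affine on the cube and the bounds hold at binary points. Hence $R_N(0)$ and $R_N(\mathbf 1)$ are at least $n/(2\lambda)$, and Theorem 4 applies. ∎

## Appendix A. Proof of Lemma 2

Fix $k$ and use induction on $m$. There is no overloaded pair with $m=0$. Put

$$w_j=\sqrt{a_jb_j},\qquad M=\max_jw_j,\qquad\epsilon=2\theta-1\in(0,1],\qquad\mu=\frac8{k+4}<1.$$

Since $4/\mu=k/2+2$, the definition of $\theta$ gives

$$(4/\mu)^{2\theta}=k,\qquad(4/\mu)^\epsilon=k\mu/4=2-\mu.\tag{9}$$

We must show that $\sum_jw_j^{2\theta}\ge1$. This is clear if $M\ge1$.

*Case $M\le\mu$.* We first show that $w([m])+M\ge2$. Increasing entries keeps a pair overloaded, so by continuity it is enough to prove this for $a,b>0$.

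As is standard in two-machine scheduling (see [19]), order the indices by increasing $a_j/b_j$. Let $j$ be the first index with $a([j])\ge1$. Then $b(\{j,\dots,m\})\ge1$. With $\rho=\sqrt{a_j/b_j}$, we have $a_i\le\rho w_i$ for $i\le j$ and $b_i\le w_i/\rho$ for $i\ge j$. Hence $w([m])+w_j\ge1/\rho+\rho\ge2$.

By convexity and (9),

$$\sum_jw_j^{2\theta}\ge k\Big(\frac{2-\mu}k\Big)^{2\theta}=k(\mu/4)^{2\theta}=1.$$

*Case $\mu<M<1$.* By symmetry, assume that $w_1=M$ and $a_1\le M$. The vectors $(a_j/(1-a_1))_{j>1}$ and $(b_j)_{j>1}$ are overloaded, so induction gives

$$\sum_jw_j^{2\theta}\ge M^{1+\epsilon}+(1-M)^\theta.$$

The power series of $1-(1-M)^\theta$ has nonnegative coefficients that sum to $1$, and its linear coefficient is $\theta$. Thus $1-(1-M)^\theta\le\theta M+(1-\theta)M^2$, and it suffices to prove

$$M^\epsilon\ge\theta+(1-\theta)M.$$

The left side is concave and equality holds at $M=1$, so we only need to check $M=\mu$. After multiplying by $2-\mu$ and using (9), that inequality reads

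$$4^\epsilon\ge(1-\mu/2)\big(1+\mu+\epsilon(1-\mu)\big).\tag{10}$$

The right side of (10) is at most $1+\mu(1-\mu)/2+\epsilon(1-\mu)$. By (9) and concavity of the logarithm, $\epsilon\ln(4/\mu)=\ln(2-\mu)\ge(1-\mu)\ln2$. Since $\mu\ln(1/\mu)\le1/e$, it follows that

$$\frac{\mu(1-\mu)}2\le\frac{\epsilon\mu\ln(4/\mu)}{\ln4}\le\epsilon\Big(\mu+\frac1{e\ln4}\Big).$$

The right side of (10) is therefore at most $1+1.27\epsilon\le1+\epsilon\ln4\le4^\epsilon$. ∎
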